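# The Price of Feasibility in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling from a convex feasible set keeps the full Gaussian smoothing certificate. On a nonconvex set it may keep none of it. We determine how much any sampler can keep when it sees the set only through a membership verifier. Suppose the sampler always returns a feasible point and certifies a fraction $1/\sqrt\kappa$ of the Gaussian radius. Its optimal expected number of verifier calls has a transition at $\kappa=2$. For $\kappa>2$ it is bounded in the dimension $d$, and in high dimension it equals $\zeta^{-\kappa/(\kappa-2)}$ up to logarithmic factors, where $\zeta$ is the retention probability. At $\kappa=2$ it is $\exp(\Theta(d^{1/3}))$. For $1\le\kappa<2$ it is exponential in $d$, and we find the exact rate. The full radius costs $(4/e)^{d/2+o(d)}$ calls. The lower bounds hold for all adaptive samplers and use unions of two convex sets. If calls are capped and abstention is allowed, the threshold moves to $\kappa=1$ and the exponent becomes $\kappa/(\kappa-1)$. In high dimension, the correlated proposal block of Khilji, Furutanpey, and Dustdar is exactly minimax at every block size.

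## 1 Introduction

Suppose a verifier accepts one noisy action in ten. A controller can redraw the Gaussian noise until an action passes, at an average of ten verifier calls. If the feasible set is convex, the returned action obeys the ordinary smoothing certificate of Cohen et al. (2019). If the set has two convex pieces, the probabilities of the returned action may certify no positive radius. Both facts are shown by Khilji et al. (2026, Corollary 2 and Proposition 8).

That paper also shows how to restore a certificate by changing the sampler. A fixed repair, such as projection, keeps the full radius. So does a fixed-weight mixture over a known convex partition. A block of $N$ proposals with correlation $\rho$ keeps a fraction $1/\sqrt\kappa$ of the radius, where $\kappa=N/(1+(N-1)\rho)$, but all of its proposals may be rejected. The paper does not bound the work of a repair or the chance that a block contains a feasible point.

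We ask how far these constructions can be improved. Can a better sampler combine the full radius, guaranteed feasibility, and a small number of calls? If some abstention is acceptable, is there a better block?

Both answers are negative in high dimension. In the example above, half of the radius can be kept on every feasible set with at most one hundred expected calls. Any fraction below $1/\sqrt2$ can be kept with a number of calls independent of the dimension. Any fraction above $1/\sqrt2$ requires exponentially many.

**Contributions.**

- We locate the transition at $\kappa=2$ for samplers that never abstain, and find the optimal exponents on both sides (Theorem 1). The same construction bounds every possible radius formula (Corollary 3).
- We determine the smallest cap on calls, up to a factor polylogarithmic in the cap, jointly in retention and abstention probability (Theorem 4).
- We prove that the equicorrelated block has the smallest worst-case miss probability among all blocks of its size and cost, Gaussian or not (Theorem 5).
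- For first-accept programs, we show that the exponent $\kappa/(\kappa-1)$ persists when the certificate may ignore rare events and large shifts (Theorem 6).

## 2 Feasible samplers with a membership verifier

Measure distances in units of the noise scale, and let $G_a=\mathcal N(a,I_d)$. Write $\phi$ and $\Phi$ for the standard normal density and CDF. A feasible set is a Borel set $K\subseteq\mathbb R^d$ of positive Lebesgue measure. For a retention level $\zeta\in(0,1)$, put
$$t=\Phi^{-1}(1-\zeta).$$

A *sampler* receives a center $a$ and a random seed. It asks adaptively whether points of its choice belong to $K$, and each question is one *call*. It returns an accepted point or the abstention symbol $\bot$. Its rules are Borel and may depend on $d$ and on all numerical parameters, but not otherwise on $K$. Let $P_a^K$ be its output law. The sampler is *total* if it returns a point almost surely for all $a$ and $K$.

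The sampler has *cost* $\kappa$ if all feasible sets $K$, centers $a,b$, and output events $E$ satisfy
$$P_b^K(E)\le\Phi\big(\Phi^{-1}(P_a^K(E))+\sqrt\kappa\,\|a-b\|\big).\tag{1}$$
Taking complements gives the corresponding lower bound. An event of probability $p>1/2$ then keeps its majority within radius $\Phi^{-1}(p)/\sqrt\kappa$. Cost one is the Gaussian event comparison. Only the output is constrained in (1). The queries and the running time may remain hidden, and no target distribution is prescribed.

The *work* of a sampler at level $\zeta$ is the supremum of its expected number of calls over pairs $(a,K)$ with $G_a(K)\ge\zeta$. Let $W_d(\kappa,\zeta)$ be the infimum of the work over total samplers of cost $\kappa$. If only convex sets were allowed, rejection sampling would have cost one and work $1/\zeta$.

## 3 Guaranteed feasibility costs a factor $\sqrt2$

**Theorem 1 (Optimal work).** Fix $0<\zeta<1/2$.

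(i) If $1\le\kappa<2$, then
$$\lim_{d\to\infty}\frac{\log W_d(\kappa,\zeta)}{d}=\log\frac2\kappa-1+\frac\kappa2>0 .$$

(ii) If $\kappa=2$, then
$$\frac32\Big(\frac{t^2}2\Big)^{2/3}\le\liminf_{d\to\infty}\frac{\log W_d(2,\zeta)}{d^{1/3}}\le\limsup_{d\to\infty}\frac{\log W_d(2,\zeta)}{d^{1/3}}\le\frac32\Big(\log\frac1\zeta\Big)^{2/3}.$$

(iii) If $\kappa>2$, then
$$\frac14\exp\Big(\frac{\kappa}{\kappa-2}\cdot\frac{t^2}2\Big)\le\liminf_{d\to\infty}W_d(\kappa,\zeta)\le\sup_dW_d(\kappa,\zeta)\le\zeta^{-\kappa/(\kappa-2)}.$$

The lower bounds hold even if the sampler only has to handle unions of at most two convex sets.

As $\zeta\to0$, we have $t^2/2=\log(1/\zeta)-O(\log\log(1/\zeta))$. The two constants in (ii) therefore have ratio tending to one. For fixed $\kappa$, the two sides of (iii) differ by a power of $\log(1/\zeta)$.

At $\kappa=1$, part (i) gives $(4/e)^{d/2+o(d)}$. This lower bound covers every general implementation of a fixed repair (Khilji et al., 2026, Proposition 11) from membership calls.

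One sampler attains all three upper bounds.

> **Algorithm 1. Perturb once, then reject.** Inputs are $a$, $\kappa$, and $\varepsilon\in(0,1)$.
> 1. Draw $Y\sim\mathcal N(a,I_d/\kappa)$.
> 2. Draw independent proposals from $\mathcal N(Y,(1/\kappa+\varepsilon)I_d)$.
> 3. Return the first proposal accepted by the verifier.

**Proposition 2 (Work of Algorithm 1).** Algorithm 1 is total and has cost $\kappa$. Its expected number of calls is at most $\Gamma^{d/2}G_a(K)^{-1/\varepsilon}$, where
$$\Gamma=\frac{4(1+\kappa\varepsilon)}{\kappa^2(1-\varepsilon^2)}\left(\frac{(1+\kappa\varepsilon)(1-\varepsilon)}{1+\varepsilon}\right)^{1/\varepsilon}.$$

For $\kappa>2$, the choice $\varepsilon=1-2/\kappa$ gives $\Gamma=1$. The algorithm is then the correlated block of Khilji et al. with its cap removed. For $\kappa\le2$, the proposals are marginally wider than $G_a$. Appendix A derives the bound from reverse hypercontractivity.

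**Where the threshold comes from.** Place two convex bodies at distance about $x$ from the origin, in independent random directions. At the center halfway between them, a total sampler returns one of the bodies with probability at least one half. Now move the center next to the other body. The move has length about $x/\sqrt2$, so (1) forces the distant body to keep probability about $e^{-\kappa x^2/4}$. From the new center its direction is unknown, and one call finds it with probability about $e^{-x^2/2}$. The sampler must therefore keep searching, although feasible points are close at hand. The two exponents balance at $\kappa=2$. Appendix B obtains the exact rates by also optimizing the angle between the bodies.

The construction applies to radius formulas of any shape.

**Corollary 3 (Ceiling on every radius formula).** Fix $0<\zeta<1/2<p<1$. Suppose that in arbitrarily large dimensions there is a total sampler of work at most $W$ with the following property. For all $K$ and $E$, if $P_a^K(E)\ge p$ and $\|a-b\|<r$, then $P_b^K(E)>1/2$. Then
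$$r\le\frac1{\sqrt2}\left[\Phi^{-1}\Big(1-\frac{1-p}{4W}\Big)-t\right]_+ .$$

At $\zeta=0.1$ and $p=0.999$, the full Gaussian radius already needs more than $3\times10^4$ expected calls. For fixed $W$ and $p\to1$, the ceiling is asymptotic to $\sqrt{\log(1/(1-p))}$. The binary Rényi radius of Khilji et al. (2026, Proposition 9) is asymptotic to $\sqrt{(2/\Lambda)\log(1/(1-p))}$. Thus no total sampler with dimension-free work has their Rényi rate with $\Lambda<2$ on all sets.

## 4 Correlated blocks are optimal under a cap

A real-time controller needs a fixed cap on calls and must then be allowed to abstain. Let $N_d(\kappa,\zeta,\eta)$ be the smallest $N$ for which some sampler of cost $\kappa$ makes at most $N$ calls on every run and abstains with probability at most $\eta$ whenever $G_a(K)\ge\zeta$.

The block of Khilji et al. (2026, Theorem 14) is
$$Z_k=a+\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_k,\qquad k=1,\dots,N,\tag{2}$$
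where $0\le\rho<1$ and the $\xi_k$ are independent standard Gaussian vectors. Their whitening calculation shows that the whole block satisfies (1) with $\kappa=N/(1+(N-1)\rho)$.

**Theorem 4 (Optimal cap).** Let $\kappa>1$, $0<\zeta\le1/2$, and $0<\eta<1/2$. Put
$$t_\eta=\Phi^{-1}(1-\eta),\qquad T=\frac{\sqrt\kappa\,t+t_\eta}{\sqrt{\kappa-1}}.$$
There is a constant $C_\kappa$ such that
$$e^{T^2/2}\le\liminf_{d\to\infty}N_d(\kappa,\zeta,\eta)\le\sup_dN_d(\kappa,\zeta,\eta)\le C_\kappa(1+T)^3e^{T^2/2}.$$
The upper bound is attained by returning the first accepted entry of (2) with $\rho=1/\kappa$.

For fixed $\eta$ the cap is $\zeta^{-\kappa/(\kappa-1)+o(1)}$. For fixed $\zeta$ it is $\eta^{-1/(\kappa-1)+o(1)}$. Letting $\kappa\downarrow1$ shows that no dimension-free cap exists at cost one. At $\kappa=1.05$, reaching a set of mass one half with probability $0.99$ takes more than $10^{23}$ calls in high dimension. Seven independent proposals achieve this at cost seven.

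If the comparison is required of the whole block, as in the trajectory theorem of Khilji et al., the optimum is exact. A *block* is any Markov kernel from a center to $N$ points of $\mathbb R^d$. Let $M_d(N,\kappa,\zeta)$ be the infimum, over blocks whose joint law satisfies (1), of
$$\sup_{(a,K):\,G_a(K)\ge\zeta}\Pr\nolimits_a(Z_1,\dots,Z_N\notin K).$$

**Theorem 5 (Exact minimax block).** Let $N\ge2$, $1<\kappa\le N$, and $0<\zeta<1$. Put $\rho=(N/\kappa-1)/(N-1)$ and let $g$ be standard normal. Then
$$\lim_{d\to\infty}M_d(N,\kappa,\zeta)=F_{N,\rho}(t):=\mathbb E\left[\Phi\Big(\frac{t+\sqrt\rho\,g}{\sqrt{1-\rho}}\Big)^{N}\right].$$
The block (2) has worst-case miss probability $F_{N,\rho}(t)$ in every dimension.

The proof shows that (1) keeps the affine hull of any block at distance about $\sqrt{d/\kappa}$ or more from a typical center. This reduces block design to the weak simplex problem, which Mulgund (2026) solved. Appendix C gives the reduction.

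The proof of Theorem 4 uses rare events, whereas a certificate estimated from samples involves moderate probabilities. One might therefore hope for a better exponent from a finer analysis of the selected action. A *first-accept sampler* draws an arbitrary block and returns its first accepted entry, abstaining if there is none. For these samplers the exponent does not improve.

**Theorem 6 (Bounded shifts and additive slack).** Fix $\kappa>1$ and $0<\gamma<\kappa/(\kappa-1)$. There are $B<\infty$, $\delta>0$, and $\zeta_0>0$ such that, for each $\zeta<\zeta_0$ and all sufficiently large $d$, no first-accept sampler with $N\le\zeta^{-\gamma}$ proposals has both of the following properties.

(a) It abstains with probability at most $\delta$ whenever $G_a(K)\ge\zeta$.

(b) Its output satisfies (1), with $\delta$ added to the right side, whenever $\|a-b\|\le B$.

Appendix D uses a filter with two opposite tails. It studies the random shift at which the selected tail changes. Property (b) gives this shift a variance of nearly $1/\kappa$. An entropy inequality shows that only the remaining variance $1-1/\kappa$ helps the proposals reach the tails.

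## 5 Related work

Inequality (1) is Gaussian differential privacy (Dong et al., 2022) with a parameter proportional to distance. The convex case rests on the comparison of Gopi et al. (2022). Khilji et al. (2026) supply the nonconvex counterexamples, the repair principle, and the block (2). Their impossibility result concerns exact conditioning. Ours concern all samplers with membership access, for which we know of no earlier bound on calls.

Awan and Rao (2023) measure the privacy lost through the running time of a rejection sampler. Our lower bounds allow that time to be hidden. Liu and Talwar (2019) and Papernot and Steinke (2022) bound the privacy lost by selecting among repeated runs of a private mechanism. Our sampler can query arbitrary points, and its loss disappears when enough calls are allowed. Query bounds for nonconvex sampling (He and Zhang, 2025) prescribe a target law. Here only feasibility and stability are prescribed.

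Hiding a set from membership queries goes back at least to Elekes (1986), and packing arguments are standard in privacy (Hardt and Talwar, 2010). The lower bound in Theorem 4 extrapolates on the probit scale to a remote threshold and applies a union bound there. Chen (2026) makes a closely related calculation for moderate deviations of Gaussian maxima, where Ding et al. (2015) had proposed the equicorrelated field as the extremal case. Those works and Chatterjee (2014) develop the principle that large Gaussian maxima fluctuate little. Lemma 8 is a version for piecewise linear functions, proved with martingales of the kind used by Eldan (2015).

The upper bounds use the inequalities of Borell (1982) and Isaksson and Mossel (2012). The Gaussian change of weights in Appendix A is the classical device that links hypercontractivity to Young's inequality (Beckner, 1975; Brascamp and Lieb, 1976).

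## 6 Limitations and conclusion

The lower bounds are worst-case and high-dimensional. They do not apply to the two-dimensional control experiment of Khilji et al., or to systems that can project onto the feasible set directly. Algorithm 1 changes the sampling law, so it does not certify the conditioned predictor. Theorems 1(iii) and 4 leave logarithmic gaps, and Theorem 1(ii) leaves a gap in the constant at fixed $\zeta$. The lower bound in Theorem 5 relies on a 2026 preprint, which the other results do not use. The exponential lower bound involves exponentially rare events, while Corollary 3 gives what the argument yields at fixed confidence. We do not know whether Theorem 6 extends to all adaptive samplers.

With only a verifier, the guarantee for convex sets does not extend to two convex pieces at dimension-free work. Guaranteed feasibility costs a factor $\sqrt2$ in radius. Accepting abstention permits any factor above one. In both cases, one shared Gaussian perturbation followed by independent proposals attains the optimal exponent.

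## References

J. Awan and V. Rao. Privacy-aware rejection sampling. *JMLR*, 2023. arXiv:2108.00965.

W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 1975.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 1982.

H. J. Brascamp and E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics*, 1976.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

Y. Chen. Gaussian convexity principles for sharp moderate deviations of Gaussian maxima and critical SK free energy variance. arXiv:2607.21392, 2026.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

J. Ding, R. Eldan, and A. Zhai. On multiple peaks and moderate deviations for supremum of Gaussian field. *Annals of Probability*, 2015. arXiv:1311.5592.

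J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *JRSS B*, 2022.

R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae*, 2015.

G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete & Computational Geometry*, 1986.

S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.

M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel Journal of Mathematics*, 2012. arXiv:0903.3362.

S. I. Khilji, A. Furutanpey, and S. Dustdar. The geometry of randomized smoothing on feasible sets. arXiv:2609.39497, 2026.

J. Liu and K. Talwar. Private selection from private candidates. *STOC*, 2019.

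A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

N. Papernot and T. Steinke. Hyperparameter tuning with Rényi differential privacy. *ICLR*, 2022.

## A Upper bounds on calls

We use two standard Mills-ratio bounds throughout. For $0\le y\le s$,
$$\Phi(-y)\ge\frac{\phi(y)}{1+y},\qquad\frac{\Phi(-y)}{\Phi(-s)}\ge e^{(s^2-y^2)/2}.\tag{3}$$

Borell's reverse hypercontractive inequality states that $\|U_rf\|_q\ge\|f\|_p$ for $f\ge0$, $q<p<1$, and $r^2\le(1-p)/(1-q)$. Here $U_rf(y)=\mathbb Ef(ry+\sqrt{1-r^2}\,\xi)$, and both $\xi$ and the norms use the standard Gaussian measure. Take $q=-1$ and $p=\varepsilon$, and rescale. If $(Y',Z')$ consists of $d$ independent copies of a centered Gaussian pair with squared correlation $(1-\varepsilon)/2$, then
$$\mathbb E\,\frac1{\mathbb E[f(Z')\mid Y']}\le\big(\mathbb E f(Z')^\varepsilon\big)^{-1/\varepsilon}.\tag{4}$$
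Truncating $f$ shows that (4) needs no integrability assumption.

**Proof of Proposition 2.** After its first step, the algorithm uses $a$ only through $Y$. The laws $\mathcal N(a,I/\kappa)$ satisfy (1), and common post-processing preserves it.

Translate so that $a=0$. Put $v=1/\kappa+\varepsilon$, and let $h(y)>0$ be the mass of $K$ under $\mathcal N(y,vI)$. Given $Y$, the number of calls is geometric with mean $1/h(Y)$. The sampler is therefore total, and we must bound $\mathbb E[1/h(Y)]$. Define
$$\beta=\frac{\kappa(1-\varepsilon)}2,\qquad\omega=\frac{2v}{\kappa(1+\varepsilon)},\qquad\lambda^2=\frac{2\beta v}{1+\varepsilon},\qquad\theta=\frac{\beta-1}{\beta v}.$$
Substitution, using $\kappa v=1+\kappa\varepsilon$, gives
$$\beta^2\omega+\beta v=\lambda^2,\qquad\frac{\beta^2\omega}{\lambda^2}=\frac{1-\varepsilon}2,\qquad\frac1\omega-\frac{\beta-1}v=\kappa,\qquad\frac1{\lambda^2}+\varepsilon\theta=1.\tag{5}$$

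Let $Y'\sim\mathcal N(0,\omega I)$ and $Z'=\beta Y'+\sqrt{\beta v}\,\xi$, with $\xi$ an independent standard Gaussian vector. By the first two identities, $Z'\sim\mathcal N(0,\lambda^2I)$ and (4) applies. Choose $f(z)=\mathbf 1_K(z)e^{-\theta\|z\|^2/2}$. Completing the square yields
$$\mathbb E[f(Z')\mid Y'=y]=\beta^{-d/2}\exp\Big(-\frac{(\beta-1)\|y\|^2}{2v}\Big)h(y).$$
By the third identity in (5), the left side of (4) equals $(\beta/(\kappa\omega))^{d/2}\,\mathbb E[1/h(Y)]$. By the fourth, $\mathbb Ef(Z')^\varepsilon=\lambda^{-d}G_0(K)$. Hence
$$\mathbb E\frac1{h(Y)}\le\Big(\frac{\kappa\omega}\beta\,\lambda^{2/\varepsilon}\Big)^{d/2}G_0(K)^{-1/\varepsilon}.$$
The expression in parentheses is $\Gamma$. ∎

**Proof of the upper bounds in Theorem 1.** Write $\ell=\log(1/\zeta)$. Proposition 2 gives $\log W_d\le\frac d2\log\Gamma+\ell/\varepsilon$.

For $\kappa<2$, we have $\log\Gamma=\log(4/\kappa^2)+\kappa-2+O(\varepsilon)$. Taking $\varepsilon=d^{-1/2}$ gives the rate in (i).

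For $\kappa=2$,
$$\log\Gamma=\log\frac{1+2\varepsilon}{1-\varepsilon^2}+\frac1\varepsilon\log\Big(1-\frac{2\varepsilon^2}{1+\varepsilon}\Big)=\varepsilon^2+O(\varepsilon^3).$$
Taking $\varepsilon=(\ell/d)^{1/3}$ gives $\log W_d\le\frac32\ell^{2/3}d^{1/3}+O(1)$.

For $\kappa>2$, take $\varepsilon=1-2/\kappa$. Both factors of $\Gamma$ then equal one. ∎

The exchangeable Gaussians theorem (Isaksson and Mossel, 2012, Theorem 1.2) concerns jointly Gaussian standard vectors $X_1,\dots,X_N$ with cross-covariances $\rho I$, where $\rho\in[0,1]$. It states that, for sets $A_k$ of given Gaussian measures, $\Pr(X_k\in A_k\text{ for all }k)$ is largest for halfspaces of the form $\{x_1\le c_k\}$. Taking every $A_k$ to be the complement of $K-a$ shows that the block (2) satisfies
$$\Pr\nolimits_a(Z_1,\dots,Z_N\notin K)\le F_{N,\rho}(t)\qquad\text{whenever }G_a(K)\ge\zeta.\tag{6}$$
Equality holds for a halfspace of mass $\zeta$.

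**Proof of the upper bound in Theorem 4.** With $\rho=1/\kappa$, the block has cost at most $\kappa$ for every $N$. Put $\Delta=1/(1+T)$ and $T'=T+\Delta/\sqrt{\kappa-1}$. On the event $g\le t_\eta+\Delta$, the argument of $\Phi$ in $F_{N,\rho}(t)$ is at most $T'$. Therefore
$$F_{N,\rho}(t)\le\Phi(-t_\eta-\Delta)+e^{-N\Phi(-T')}\le\eta-\Delta\,\phi(t_\eta+\Delta)+e^{-N\Phi(-T')}.$$
This is at most $\eta$ once
$$N\ge\frac{-\log\big(\Delta\,\phi(t_\eta+\Delta)\big)}{\Phi(-T')}.$$
The numerator is $O_\kappa((1+T)^2)$ because $t_\eta\le T\sqrt{\kappa-1}$. Since $T'^2-T^2=O_\kappa(1)$, inequality (3) gives $1/\Phi(-T')=O_\kappa((1+T)e^{T^2/2})$. ∎

## B Lower bounds from a hidden convex set

Let $d\ge3$, let $u$ be uniform on the unit sphere, and put $\psi(c)=\Pr(u_1\ge c)$. For $0\le c<1$,
$$\frac1{2d}(1-c^2)^{(d-1)/2}\le\psi(c)\le(1-c^2)^{(d-1)/2}.\tag{7}$$
To see this, write the density of $u_1$ as $k_d(1-y^2)^{(d-3)/2}$ and substitute $y^2=c^2+(1-c^2)w^2$. This gives
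$$\psi(c)=(1-c^2)^{(d-1)/2}\int_0^1k_d(1-w^2)^{(d-3)/2}\,\frac wy\,dw.$$
Now use $w^2\le w/y\le1$ and $\mathbb Eu_1^2=1/d$. We also use that $\psi(c_d)\to\Phi(-s)$ whenever $\sqrt d\,c_d\to s$.

**The hard sets.** Fix $\tau<t$. By Chebyshev's inequality there is $L=L(\tau,\zeta)$ such that $R^2=d+L\sqrt d$ satisfies $\Phi(-\tau)\Pr(\chi^2_{d-1}\le R^2)\ge\zeta$ for all $d$. For $x\ge0$ with $s:=x+\tau>0$, define the half-cylinder
$$K_u=\{z:\ \langle u,z\rangle\ge s,\ \ \|z-\langle u,z\rangle u\|\le R\}.$$
It is convex, and $G_{xu}(K_u)\ge\zeta$. Every $z\in K_u$ satisfies $\langle u,z\rangle/\|z\|\ge s/\sqrt{s^2+R^2}$. Thus each fixed point $z$ obeys
$$\Pr\nolimits_u(z\in K_u)\le H:=\psi\Big(\frac s{\sqrt{s^2+R^2}}\Big)\le\Big(1+\frac{s^2}{R^2}\Big)^{-(d-1)/2}.\tag{8}$$
For fixed $x$, we have $H\to\Phi(-x-\tau)$ as $d\to\infty$.

**Lemma 7 (Two hidden sets).** Consider a total sampler of work at most $W$ at level $\zeta$. Let $u,u'$ be independent and uniform on the sphere. Put $K=K_u\cup K_{u'}$ and $m=x(u+u')/2$. For $0\le c<1$, define the event
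$$S=\{\langle u,u'\rangle\ge c,\ \ P_m^K(K_{u'})\ge1/2\}.$$
On $S$ we have $\|xu-m\|\le x\sqrt{(1-c)/2}$. If $P_{xu}^K(K_{u'})\ge q$ throughout $S$, then
$$W\ge\frac{q\,\psi(c)}{2H}.$$

**Proof.** The distance bound follows from $\|xu-m\|^2=x^2(1-\langle u,u'\rangle)/2$.

Totality gives $P_m^K(K_u)+P_m^K(K_{u'})\ge1$. Exchanging $u$ and $u'$ preserves their joint law and leaves $K$, $m$, and $\langle u,u'\rangle$ unchanged. Hence $\Pr(S)\ge\psi(c)/2$.

Run the sampler twice at center $xu$ with the same seed, once on $K_u$ and once on $K$. If the first run never queries a point of $K_{u'}$, the runs receive the same answers. They then return the same queried point, which lies outside $K_{u'}$.

The first run is independent of $u'$. Its expected number of calls is at most $W$, because $G_{xu}(K_u)\ge\zeta$. Conditioning on this run and applying (8) to each query gives
$$\mathbb E\,P_{xu}^K(K_{u'})\le WH.$$
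The left side is at least $q\Pr(S)$. ∎

**Proof of the lower bounds in Theorem 1.** Take $0<\tau<t$. On $S$, compare the centers $m$ and $xu$ using (1). Lemma 7 gives
$$W_d\ge\frac{\psi(c)}{2H}\,\Phi\Big(-x\sqrt{\kappa(1-c)/2}\Big).\tag{9}$$
By (3), (7), and (8), it follows that
$$\log W_d\ge\frac{d-1}2\left[\log\Big(1+\frac{(x+\tau)^2}{R^2}\Big)+\log(1-c^2)\right]-\frac{\kappa x^2(1-c)}4-O\big(\log(d(1+x))\big).\tag{10}$$

(i) For $1<\kappa<2$, choose $c=2/\kappa-1$ and $x^2=d(2-\kappa)/(\kappa-1)$. The argument of the first logarithm tends to $1/(\kappa-1)$, and $1-c^2=4(\kappa-1)/\kappa^2$. The bracket therefore tends to $\log(4/\kappa^2)$. The next term equals $d(2-\kappa)/2$. This gives the stated rate. A sampler of cost one also has every larger cost, so letting $\kappa\downarrow1$ covers $\kappa=1$.

(ii) For $\kappa=2$, choose $x=(2\tau d)^{1/3}$ and $c=x^2/(2d)$. Up to an error $O(d^{1/6})$, the three main terms in (10) are
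$$\frac{x^2}2+\tau x-\frac{x^4}{4d},\qquad-\frac{x^4}{8d},\qquad-\frac{x^2}2+\frac{x^4}{4d}.$$
Their sum is $\tau x-x^4/(8d)=\frac32(\tau^2/2)^{2/3}d^{1/3}$. Let $d\to\infty$ and then $\tau\uparrow t$.

(iii) For $\kappa>2$, use (9) with $c=0$ and $x=2t/(\kappa-2)$. Let $d\to\infty$ and then $\tau\uparrow t$. By (3),
$$\liminf_{d\to\infty}W_d\ge\frac{\Phi\big(-\sqrt{2\kappa}\,t/(\kappa-2)\big)}{4\,\Phi\big(-\kappa t/(\kappa-2)\big)}\ge\frac14\exp\Big(\frac{\kappa t^2}{2(\kappa-2)}\Big).\qquad∎$$

**Proof of Corollary 3.** Assume $r>0$. Take $c=0$, $0<\tau<t$, and $0\le x<\sqrt2\,r$. On $S$, the complement of $K_{u'}$ has probability at most $1/2$ at $m$, and $\|xu-m\|<r$. Its probability at $xu$ is therefore below $p$. Lemma 7 applies with $q=1-p$ and gives $H\ge(1-p)/(4W)$. Let $d\to\infty$, $\tau\uparrow t$, and $x\uparrow\sqrt2\,r$. Then $\Phi(-t-\sqrt2\,r)\ge(1-p)/(4W)$, which is the claim. ∎

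**Proof of the lower bound in Theorem 4.** Choose $x=(t+\sqrt\kappa\,t_\eta)/(\kappa-1)>0$, and take $\tau<t$ with $x+\tau>0$. On the set $K_u$, the sampler returns a point with probability at least $1-\eta$ at center $xu$. By (1), it does so with probability at least $\Phi(t_\eta-\sqrt\kappa\,x)$ at center zero.

Consider the run at center zero in which every answer is negative. It makes at most $N$ queries and is independent of $u$. The actual run abstains unless one of these queries lies in $K_u$. Averaging over $u$ and using (8) gives $\Phi(t_\eta-\sqrt\kappa\,x)\le NH$.

Our choice of $x$ has $\sqrt\kappa\,x-t_\eta=T/\sqrt{\kappa-1}$ and $x+t=T\sqrt{\kappa/(\kappa-1)}$. Let $d\to\infty$ and then $\tau\uparrow t$. By (3),
$$\liminf_{d\to\infty}N_d\ge\frac{\Phi\big(-T/\sqrt{\kappa-1}\big)}{\Phi\big(-T\sqrt{\kappa/(\kappa-1)}\big)}\ge e^{T^2/2}.\qquad∎$$

## C Exact optimality of the equicorrelated block

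We use Theorem 2.1 of Mulgund (2026). If $\Sigma$ is an $N\times N$ correlation matrix with $\Sigma\succeq\mathbf 1\mathbf 1^\top/N$ and $X\sim\mathcal N(0,\Sigma)$, then
$$\Pr\big(\max_kX_k\le c\big)\ge\Phi(c)^N\qquad\text{for every }c\in\mathbb R.\tag{11}$$

For $\mu\ge0$, write $\Psi_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$, and set $\Psi_\mu(p)=1$ for $p\ge1$. This function is continuous and nondecreasing. It is concave, since its derivative at $p=\Phi(y)$ is $e^{-\mu y-\mu^2/2}$.

**Proof of Theorem 5.** The upper bound is (6). For the lower bound, take any block of cost $\kappa$ in each dimension. Draw a center $A\sim\mathcal N(0,d^2I)$, draw the block at $A$, and let $V=(Z_k-A)_{k\le N}$.

Write $V+y$ for the configuration with every entry translated by $y$. The laws of $A$ and $A-y$ are within total variation $\|y\|/d$. Comparing the blocks at these two centers and applying Jensen's inequality gives, for every event $E$,
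$$\Pr(V+y\in E)\le\Psi_{\sqrt\kappa\|y\|}\big(\Pr(V\in E)+\|y\|/d\big).\tag{12}$$

*Step 1. The affine hull stays away from the center.* Let $n(V)$ be the point of the affine hull of $V$ nearest to zero. Let $\Pi$ be the orthogonal projection onto the direction space of that hull. Then $\Pi$ has rank below $N$, and $n(V+y)=n(V)+y-\Pi y$. We claim that
$$\Pr\big(\|n(V)\|\le r\sqrt d\,\big)\to0\qquad\text{for every }0<r<1/\sqrt\kappa.\tag{13}$$

Fix $b>1$. For a unit vector $e$, let $E_e$ be the set of configurations with $\|n\|\le r\sqrt d+b$ and $\langle n,e\rangle\ge b-1$. Choose $e$ uniformly and independently of $V$. Then
$$\Pr(V\in E_e)\le\psi\Big(\frac{b-1}{r\sqrt d+b}\Big)\to\Phi\Big(-\frac{b-1}r\Big).$$
On the other hand, $V+be\in E_e$ whenever $\|n(V)\|\le r\sqrt d$, $\langle n(V),e\rangle\ge0$, and $b\|\Pi e\|^2\le1$. Given $V$, the second condition has probability at least $1/2$. The third fails with probability at most $bN/d$. Averaging (12) over $e$ and using concavity gives
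$$\tfrac12\limsup_{d\to\infty}\Pr\big(\|n(V)\|\le r\sqrt d\,\big)\le\Phi\Big(\sqrt\kappa\,b-\frac{b-1}r\Big).$$
Letting $b\to\infty$ proves (13).

*Step 2. A random set on the Gaussian shell.* Fix $\tau<t$, let $u$ be uniform and independent of $(A,V)$, and put
$$K=A+\big\{w:\ \big|\|w\|-\sqrt d\big|\le d^{1/4},\ \ \langle u,w\rangle>\tau\big\}.$$
Since $G_A(K)\to\Phi(-\tau)>\zeta$, the pair $(A,K)$ is admissible for large $d$. It suffices to bound the average miss probability from below.

If no $V_k$ lies in the shell, a miss is certain. Otherwise replace every entry outside the shell by a copy of the first entry inside it. Call the result $V'$, and let $C$ be the Gram matrix of $V'/\sqrt d$. The block misses exactly when $\max_k\langle u,V'_k\rangle\le\tau$.

Each $V'_k$ lies in the affine hull of $V$. Thus $\|\sum_kc_kV'_k\|\ge|\sum_kc_k|\,\|n(V)\|$ for all real coefficients, which means
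$$C\succeq\frac{\|n(V)\|^2}d\,\mathbf 1\mathbf 1^\top.$$
The diagonal of $C$ tends to one uniformly. Let $\mathcal C$ be the compact set of $N\times N$ correlation matrices that dominate $\mathbf 1\mathbf 1^\top/\kappa$. By (13) and compactness, the probability that $C$ is defined and lies outside a given neighborhood of $\mathcal C$ tends to zero.

Write $u=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Given $V$, the vector $(\langle u,V'_k\rangle)_k$ is an $\mathcal N(0,C)$ vector multiplied by $\sqrt d/\|\xi\|$, and this factor tends to one in probability. The Gaussian probability of $\{\max_kX_k\le\tau\}$ is jointly continuous in $\tau$ and in the covariance matrix when the diagonal is positive. Hence the lower limit of the average miss probability is at least
$$\min_{C\in\mathcal C}\ \Pr\nolimits_{X\sim\mathcal N(0,C)}\big(\max_kX_k\le\tau\big).$$

*Step 3. Removing the common component.* The definition of $\rho$ gives $1/\kappa=\rho+(1-\rho)/N$. For $C\in\mathcal C$, the matrix $\Sigma=(C-\rho\mathbf 1\mathbf 1^\top)/(1-\rho)$ is therefore a correlation matrix with $\Sigma\succeq\mathbf 1\mathbf 1^\top/N$. Represent $X$ as $-\sqrt\rho\,g\mathbf 1+\sqrt{1-\rho}\,X'$, with $X'\sim\mathcal N(0,\Sigma)$ independent of $g$. Conditioning on $g$ and applying (11) shows that the minimum is at least $F_{N,\rho}(\tau)$. Let $\tau\uparrow t$. ∎

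## D First-accept samplers under an approximate comparison

**Lemma 8 (Variance and entropy).** Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. Partition $\mathbb R^d$ into at most $m$ Borel cells, and let $J$ index the cell containing $\xi$. Suppose $f$ is Lipschitz and $\nabla f=\nu_j$ almost everywhere on cell $j$, where $\|\nu_j\|\le1$. For any signs $s_j\in\{-1,1\}$,
$$\mathbb E\big[s_J\langle\nu_J,\xi\rangle\big]\le\sqrt{2\big(1-\operatorname{Var}f(\xi)\big)\log m}+1.$$

**Proof.** Discard null cells. Let $(\xi_r)_{0\le r\le1}$ be a Brownian motion with $\xi_1=\xi$. The martingales $p_j(r)=\Pr(J=j\mid\xi_r)$ are positive for $r<1$. Write $dp_j=\langle q_j,d\xi_r\rangle$ and
$$\bar\nu_r=\sum_jp_j\nu_j=\mathbb E[\nabla f(\xi)\mid\xi_r].$$
The Clark–Ocone formula and Itô's isometry give
$$\operatorname{Var}f=\int_0^1\mathbb E\|\bar\nu_r\|^2dr,\qquad\mathbb E[\xi\mathbf 1_{J=j}]=\int_0^1\mathbb Eq_j\,dr,\qquad\int_0^1\mathbb E\Big\|\sum_js_jq_j\Big\|^2dr=\operatorname{Var}s_J\le1.$$
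The process $\sum_jp_j\log p_j$ stays in $[-\log m,0]$ and has drift $\frac12\sum_j\|q_j\|^2/p_j$. Localization and monotone convergence give
$$\int_0^1\mathbb E\sum_j\frac{\|q_j\|^2}{p_j}\,dr\le2\log m.$$
Now decompose
$$\mathbb E[s_J\langle\nu_J,\xi\rangle]=\int_0^1\mathbb E\sum_js_j\langle\nu_j-\bar\nu_r,q_j\rangle\,dr+\int_0^1\mathbb E\Big\langle\bar\nu_r,\sum_js_jq_j\Big\rangle dr.$$
We have $\sum_jp_j\|\nu_j-\bar\nu_r\|^2\le1-\|\bar\nu_r\|^2$. Cauchy–Schwarz therefore bounds the first integral by the stated square root and the second by one. ∎

**Proof of Theorem 6.** Choose $\epsilon\in(0,1/\kappa)$ with $(1-\epsilon)^2/(1-1/\kappa+\epsilon)>\gamma$. Since $\int_0^\infty4x\Phi(-\sqrt\kappa x)\,dx=1/\kappa$, we can choose $B$ and then $\delta$ so that
$$\int_0^B4x\Phi(-\sqrt\kappa x)\,dx-8\delta B^2\ge\frac1\kappa-\epsilon,\qquad4\delta+2\Phi(1-B)\le\epsilon.\tag{14}$$
Take $\zeta$ small enough that $t\ge B+1$, and suppose a sampler with $N\le\zeta^{-\gamma}$ satisfies (a) and (b). Each $o(1)$ below refers to $d\to\infty$ at fixed $\zeta$. It is uniform over such samplers and over $|x|\le B$.

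*Step 1. Reduction to a Gaussian process.* Draw independently $A\sim\mathcal N(0,d^2I)$, a uniform unit vector $u$, and a radius $R$ uniform on $[\sqrt d+d^{1/4},\sqrt d+2d^{1/4}]$. Let
$$K=\{z:\ \|z-A\|\le R,\ \ |\langle u,z-A\rangle|\ge t\},\qquad E=\{z\in K:\ \langle u,z-A\rangle\ge t\}.$$
At center $A+xu$, the mass of $K$ is at least $2\zeta-o(1)\ge\zeta$. The averaged abstention probability there is at most $\delta$ by (a). By (b) and concavity, the averaged probability $\pi(x)$ of $E$ satisfies $\pi(x)\le\Psi_{\sqrt\kappa x}(\pi(0))+\delta$ for $0\le x\le B$.

We make three changes, each affecting these probabilities by $o(1)$.

First, the law of $(A+xu,u,R)$ is within total variation $B/d$ of that of $(A,u,R)$. We may therefore draw the offsets $V_k$ of the block from one law that is independent of $(u,R)$ and does not depend on $x$. Entry $k$ is accepted when $\|V_k+xu\|\le R$ and $|\langle u,V_k\rangle+x|\ge t$.

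Second, the probability that some $\|V_k\|$ is within $B$ of $R$ is at most $2BNd^{-1/4}$. We may replace the norm condition by $\|V_k\|\le R$. Put $w_k=V_k/R$ if this holds, and $w_k=0$ otherwise.

Third, write $u=\xi/\|\xi\|$ with $\xi$ standard Gaussian and independent of $(V,R)$. Put $X_k=\langle\xi,w_k\rangle$. Inside the ball, $\langle u,V_k\rangle=(R/\|\xi\|)X_k$, and $R/\|\xi\|\to1$ in probability. The thresholds $\pm t-x$ have modulus at least one. Centered Gaussian densities are uniformly bounded outside $[-1/2,1/2]$. We may therefore drop the factor $R/\|\xi\|$.

Entry $k$ is now accepted exactly when $|X_k+x|\ge t$. Entries with $w_k=0$ are never accepted. Let $P_+(x)$ be the probability that there is a first accepted entry and that it has $X_k+x\ge t$. Let $P_\bot(x)$ be the probability that no entry is accepted. The symmetry $\xi\mapsto-\xi$ gives $P_+(0)\le1/2$. For large $d$ and $0\le x\le B$, we conclude that
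$$P_+(x)\le\Phi(\sqrt\kappa x)+2\delta,\qquad P_\bot(x)\le2\delta.\tag{15}$$

*Step 2. The switching point has large variance.* The positive tail is selected exactly when some $k$ has $X_k+x\ge t$ and $X_j+x>-t$ for all $j<k$. Define
$$\Theta=\min_k\max\Big\{t-X_k,\ \max_{j<k}(-t-X_j)\Big\}.$$
Condition on $w=(w_k)$. For fixed $|x|\le B$, the event $\Theta=x$ is null, so $P_+(x\mid w)=\Pr(\Theta\le x\mid w)$. By symmetry, the negative tail is selected with probability $\Pr(\Theta\le-x\mid w)$. Hence
$$\Pr(\Theta>x\mid w)-\Pr(\Theta\le-x\mid w)=P_\bot(x\mid w).\tag{16}$$

Let $f$ be $\Theta$ clipped to $[-B,B]$. Integrating (16) gives $\mathbb E[f\mid w]=\int_0^BP_\bot(x\mid w)\,dx\in[0,B]$. The square of this conditional mean thus has expectation at most $2\delta B^2$. By (15) and (16),
$$\mathbb Ef^2=\int_0^B2x\Pr(|\Theta|>x)\,dx\ge\int_0^B2x\big(2\Phi(-\sqrt\kappa x)-6\delta\big)\,dx.$$
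Together with (14), these bounds yield
$$\mathbb E\operatorname{Var}(f\mid w)\ge1/\kappa-\epsilon.\tag{17}$$

With probability at least $1-4\delta$, we have $P_\bot(0\mid w)\le1/2$. For such $w$, equation (16) gives $\Pr(\Theta\le0\mid w)\in[1/4,1/2]$. The function $\Theta$ is $1$-Lipschitz in $\xi$, so Gaussian isoperimetry gives $\Pr(|\Theta|\ge B\mid w)\le2\Phi(1-B)$. By (14),
$$\Pr(|\Theta|<B)\ge1-\epsilon.\tag{18}$$

*Step 3. Counting proposals.* Fix $w$. Partition the set $\{|\Theta|<B\}$ according to which of the $2N$ affine functions $\pm t-X_k$ equals $\Theta$, breaking ties in a fixed order. On such a cell, $\nabla f=-w_k$ almost everywhere. Assign the sign $-1$ when $\Theta=t-X_k$ and the sign $+1$ when $\Theta=-t-X_k$. The quantity $s_J\langle\nu_J,\xi\rangle$ then equals $t-\Theta$ or $t+\Theta$, and is at least $t-B$. On the remaining cell $\{|\Theta|\ge B\}$, the gradient vanishes almost everywhere.

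Apply Lemma 8 with $m=2N+1$ and average over $w$. Concavity of the square root, (17), and (18) give
$$(1-\epsilon)(t-B)\le\sqrt{2(1-1/\kappa+\epsilon)\log(2\zeta^{-\gamma}+1)}+1.$$
This inequality no longer involves $d$. As $\zeta\to0$, we have $t^2\sim2\log(1/\zeta)$. By the choice of $\epsilon$, the inequality fails for all $\zeta$ below some $\zeta_0(\kappa,\gamma)$. ∎
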